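\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\sign}{sign}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Exc}{\mathcal{E}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Fcub}{F_{\mathrm{cub}}}
\newcommand{\Fhom}{F_{\mathrm{hom}}}
\newcommand{\eps}{\epsilon}
\newcommand{\norm}[1]{\|#1\|}

\title{Logistic Regression: The Exact Number of Features\\ Needed for Fast Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

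\begin{document}
\maketitle

\begin{abstract}
Hazan, Koren and Levy showed that the regret of logistic regression grows like $T^{1/3}$ in dimension one and like $\sqrt T$ in every higher dimension, unless the horizon $T$ is exponential in the radius $D$ of the comparison class. We ask whether adding features removes this obstacle. The learner fixes $m$ functions of the instance in advance and predicts with their linear combinations, while still competing with the linear predictors on $\reals^n$. We determine the best exponent of $T$ for every $n$ and $m$. Let $N=\binom{n+2}{3}$. The exponent is $1/2$ for $n\le m<N$ and $1/3$ for $N\le m<N+n$, and $N+n$ features give regret $O(nD^2\log T)$. The same thresholds govern the stochastic setting. The upper bounds use cubic forms. The lower bounds hold for every fixed feature map that is continuous on a dense open set, and rest on topological dimension theory. Since $N=n$ only when $n=1$, the result also explains why dimension one is exceptional.
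\end{abstract}

\section{Introduction}

A common way to improve a logistic model is to give it more features, such as an intercept, products of coordinates, or the outputs of a fixed network. The enlarged model keeps the conveniences of the original one. Its loss is convex in the weights, its predictors can be averaged, and each of them is a single weight vector. Features are usually added in order to fit the data better. This paper is about a second use for them, which is to reach the performance of the \emph{original} model sooner.

There is much room for such a gain. Consider instances in the unit ball of $\reals^n$ and linear predictors of norm at most $D$. Gradient descent has regret $O(D\sqrt T)$ \citep{Zinkevich03}, and the Online Newton Step has regret $O(ne^D\log T)$ \citep{HAK07}. \citet{MS12} asked whether $\mathrm{poly}(D)\log T$ is possible. \citet{HKL14} showed that it is not, for a learner that commits to a linear predictor before each round. At sub-exponential horizons the regret is $\Omega(\sqrt{DT})$ when $n\ge2$, while for $n=1$ the right order is $T^{1/3}$. \citet{MDV21} extended lower bounds of this kind to other misspecified models.

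A learner that may use arbitrary prediction functions escapes these bounds. Bayesian mixtures have logarithmic regret \citep{KN04}, in fact $O(n\log(DT))$ \citep{FKLMS18}, and more efficient methods followed \citep{JGR20,AKZ22,MG22,DCZ26}. Their scores are logits of mixtures, or are defined by an optimization problem that involves the query point. They are not linear combinations of a fixed finite list of features. This leaves open the following question: {\bf can finitely many fixed features make logistic regression fast, and if so, how many are needed?}

We answer it exactly. Let $\alpha(n,m)$ be the infimum of all $\alpha\ge0$ for which some fixed list of at most $m$ features allows regret $\mathrm{poly}(D)\,T^\alpha$ against linear predictors. The features may be any Borel functions that are continuous on a dense open set. With $N=\binom{n+2}{3}$, we prove that
\begin{equation}\label{eq:main}
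\alpha(n,m)=
\begin{cases}
1 & \text{if } m<n,\\
1/2 & \text{if } n\le m<N,\\
1/3 & \text{if } N\le m<N+n,\\
0 & \text{if } m\ge N+n.
\end{cases}
\end{equation}
In $\reals^3$, for example, nine features give the same exponent as the three coordinates, ten give $T^{1/3}$, and thirteen are necessary and sufficient for $\log T$. Table~\ref{tab:results} lists the bounds.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l||l|l|l|}
\hline
Size & Lower bound [Cor.~\ref{cor:online}] & Upper bound & Features used\\
\hline\hline
$n\le m<N$ & $T^{1/2-\kappa}$, any $\kappa>0$ & $O(D\sqrt T)$ [Zinkevich] & linear\\
\hline
$N\le m<N+n$ & $\Omega(T^{1/3}\log^{2/3}T)$ & $O(nD^2T^{1/3})$ [Thm.~\ref{thm:upper}] & cubic$/\norm{x}^2$\\
\hline
$m\ge N+n$ & & $O(nD^2\log T)$ [Thm.~\ref{thm:upper}] & linear, cubic\\
\hline
\end{tabular}
\caption{Regret with $m$ features when $D\ge C\log T$, where $C$ depends on the features and on $\kappa$. Dividing by $T$ gives the stochastic rates. \citet{HKL14} treat the $n$ linear features.}
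\label{tab:results}
\end{table}

Formula \eqref{eq:main} shows that the $T^{1/3}$ rate occurs in every dimension. It is attained by the $N$-dimensional space of cubic forms divided by $\norm x^2$. On the real line this space coincides with the linear functions, which accounts for the dichotomy found by \citet{HKL14}. For $n\ge2$ we show that analytic features skip the middle phase. Thus the linear and cubic monomials give logarithmic regret, and deleting any one cubic monomial returns the exponent to $1/2$.

Cubic forms arise for the following reason. A hard distribution contains badly misclassified instances, on which the loss is almost linear. They are balanced by instances on a hyperplane $v^\perp$, which supply no curvature in the direction $v$. To rule this out, the learner needs a function that vanishes on $v^\perp$ and has constant sign on the half-space $\{a\cdot x>0\}$ of misclassified instances. The simplest odd function of this kind is $(a\cdot x)(v\cdot x)^2$, and these products span the cubic forms. Our main technical result is that no smaller space of continuous functions realizes all of their sign patterns. Its proof counts dimensions on the boundary of a convex cone. \citet{LNT12} use a related count for convex bodies whose faces form a projective space, a structure that we cannot assume.

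The algorithm is a second-order method whose score is shrunk towards zero in poorly explored directions. Such shrinkage goes back to \citet{MacKay92}, \citet{Vovk01} and \citet{AW01}. From \citet{JGR20} we take the quadratic approximation of the loss and the idea that a nonlinear correction can pay for badly predicted rounds. What we add is that a cubic correction suffices. Our dependence on $D$ is worse than that of the unrestricted methods above.

Section~\ref{sec:setting} defines the model. Sections~\ref{sec:lower} and~\ref{sec:upper} present the lower and upper bounds, Section~\ref{sec:proofs} contains the deferred proofs, and Section~\ref{sec:summary} lists what remains open.

\section{Setting and Background}\label{sec:setting}

Let $B_r$ be the closed Euclidean ball of radius $r$ in $\reals^n$. We write $B=B_1$ and $\W=B_D$, where $D\ge1$, and identify $w\in\reals^n$ with the function $x\mapsto w\cdot x$. Put $\ell(z)=\log(1+e^z)$ and $\sigma=\ell'$, so that $\ell''(z)=\sigma(z)\sigma(-z)\le1/4$. A score function $f:B\to\reals$ has loss $\ell(-yf(x))$ on the example $(x,y)\in B\times\{\pm1\}$.

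\subsection{Dictionaries}

A \emph{dictionary} of size $m$ is an $m$-dimensional linear space $F$ of Borel functions on $B$, all continuous on some dense open subset of $B$. Polynomials, splines, indicators of polyhedral cells and outputs of a fixed ReLU network all span dictionaries. We put no bound on the learner's coefficients. The dictionary is fixed as $T$ and $D$ vary, but the algorithm may depend on both.

The homogeneous cubic polynomials on $\reals^n$, or \emph{cubic forms}, make up a space of dimension $N=\binom{n+2}{3}$. Our upper bounds use
\[
\Fcub=\{w\cdot x+p(x): w\in\reals^n,\ p\text{ a cubic form}\},\qquad
\Fhom=\{p(x)/\norm x^2: p\text{ a cubic form}\},
\]
where members of $\Fhom$ take the value $0$ at the origin. Their sizes are $N+n$ and $N$. Both contain the linear functions.

\subsection{Stochastic and Online Regression over a Dictionary}

In the stochastic setting an algorithm, possibly randomized, receives $T$ independent examples from a distribution $P$ and outputs $\hat f\in F$. With $L_P(f)=\E_P[\ell(-yf(x))]$, the minimax excess loss is
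\[
\Exc_T(F,D)=\inf_{\hat f}\,\sup_P\Big\{\E[L_P(\hat f)]-\min_{w\in\W}L_P(w)\Big\}.
\]
In the online setting the learner chooses $f_t\in F$ before seeing $(x_t,y_t)$, and
\[
\mathrm{Regret}_T=\sum_{t=1}^T\ell(-y_tf_t(x_t))-\min_{w\in\W}\sum_{t=1}^T\ell(-y_t\,w\cdot x_t).
\]
Let $\Reg_T(F,D)$ be the minimax expected regret. The average of $f_1,\dots,f_T$ lies in $F$, so online-to-batch conversion \citep{CCG04} gives
\begin{equation}\label{eq:otb}
\Exc_T(F,D)\le\Reg_T(F,D)/T.
\end{equation}

\subsection{Topological Tools}

Besides the Baire category theorem, we use one classical fact about dimension.

\begin{theorem}[\citealp{HW41}]\label{thm:hurewicz}
Let $G$ be a continuous map from a closed $j$-dimensional box into $\reals^k$ that is not constant on any connected set with more than one point. If the image of $G$ has empty interior, then $k\ge j+1$.
\end{theorem}

This combines three statements of that book. The image has dimension at most $k-1$ (Theorem IV~3). The fibers are compact and totally disconnected, hence zero-dimensional (Section II.4). A closed map with zero-dimensional fibers does not lower dimension (Theorem VI~7).

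\section{Lower Bounds for Small Dictionaries}\label{sec:lower}

This section proves the following theorem and derives its online counterpart.

\begin{theorem}\label{thm:lower}
Let $F$ be a dictionary of size $m$ and let $\kappa>0$. There is a constant $C=C(F,\kappa)$ such that the following hold whenever $T\ge C$ and $D\ge C\log T$.
\begin{enumerate}
\item[(a)] If $m<n$, then $\Exc_T(F,D)\ge1/C$.
\item[(b)] If $m<N$, then $\Exc_T(F,D)\ge T^{-1/2-\kappa}$.
\item[(c)] If $m<N+n$, then $\Exc_T(F,D)\ge C^{-1}\big((\log T)/T\big)^{2/3}$.
\item[(d)] If $m<N+n$, $n\ge2$, and the members of $F$ are real analytic in the interior of $B$, then $\Exc_T(F,D)\ge T^{-1/2-\kappa}$.
\end{enumerate}
\end{theorem}

Section~\ref{sec:hedges} shows that a fast dictionary contains functions resembling $(a\cdot x)(v\cdot x)^2$. Section~\ref{sec:count} shows that such functions span at least $N$ dimensions. In Section~\ref{sec:stoch} we combine the two. For (c) and (d), the additional observation is that these functions must be flat at the origin, so the $n$ linear functions are needed on top of them.

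\subsection{A Fast Dictionary Contains Hedges}\label{sec:hedges}

We begin with two reductions. Write $f^{\mathrm{odd}}(x)=\frac12(f(x)-f(-x))$. The space $F^{\mathrm{odd}}=\{f^{\mathrm{odd}}:f\in F\}$ is a dictionary no larger than $F$.

\begin{lemma}\label{lem:reduce}
Every dictionary satisfies $\Exc_T(F,D)\ge\Exc_T(F^{\mathrm{odd}},D)$. If $F$ omits some linear function, then $\inf_{T,D}\Exc_T(F,D)>0$.
\end{lemma}

\begin{proof}
Given a sample from $P$, replace each $(x,y)$ by $(-x,-y)$ with probability $1/2$, and call the resulting distribution $\tilde P$. By convexity $L_{\tilde P}(f)\ge L_P(f^{\mathrm{odd}})$, with equality for linear $f$. Running an algorithm for $F$ on the new sample and returning the odd part of its output proves the first claim.

Suppose that a unit vector $u$ is not in $F$. Choose a finite set $S\subset B$ such that restriction to $S$ is injective on $F+\reals u$. Let $x$ be uniform on $S$, and let $y=1$ with probability $\sigma(u\cdot x)$. Then $L_P(f)-L_P(u)$ is a convex function of $f|_S\in\reals^S$ whose unique minimum is $0$, attained at $u|_S$. It is therefore bounded away from $0$ on the closed set $F|_S$, which misses $u|_S$.
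\end{proof}

We may thus assume that $F$ consists of odd functions and contains the linear ones. The next lemma says that either $F$ has a member that is large on a given set $Z$ and small near $v^\perp$, which we call a \emph{hedge}, or learning over $F$ is slow.

\begin{lemma}\label{lem:hedge}
Let $F$ be a dictionary of odd functions that contains the linear functions. Let $T\ge3$, $s=\log T$, $\delta\in(0,1]$, $q\in(0,\frac1{12}]$, $\eps\in(0,\frac12]$ and $D\ge3s/\delta$. Let $a,v$ be unit vectors, and let $Z\subset B$ be a nonempty finite set on which $a\cdot z\ge\delta$ and $|v\cdot z|\ge\delta$. Then at least one of the following holds.
\begin{enumerate}
\item[(A)] Some $g\in F$ satisfies $g\ge1$ on $Z$ and
\[
|g(x)|\le8\,T^{2|a\cdot x|/\delta}\Big(q+\frac{s\,(v\cdot x)^2}{\delta\eps}\Big)\qquad\text{for all }x\in B.
\]
\item[(B)] $\displaystyle \Exc_T(F,D)\ge sq\eps\left[\frac\delta4-\frac{2}{s\eps T}-\eps\sqrt{qT}\,\Big(\frac{2\eps}{sq}+\frac{48}{\delta}\Big)\right]$.
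\end{enumerate}
\end{lemma}

\begin{proof}[Proof (sketch)]
As in \citet{HKL14}, we take a long vector $w$ parallel to $a$, put mass about $q$ on the misclassified set $Z$, and add instances that make $w$ optimal. Tilting the masses on $Z$ by $1\pm\eps$ then favors $w-sv$ or $w+sv$, and the sample does not reveal which.

Two points are new. First, $w$ must be optimal in all of $F$, so the balancing instances cannot be written down explicitly. Convex duality provides them when (A) fails. Second, the learner may beat every linear predictor after the tilt, so its excess loss can be negative. We must bound what it wins by guessing the tilt correctly. The full proof is in Section~\ref{sec:proofhedge}.
\end{proof}

\subsection{Hedges Span Many Dimensions}\label{sec:count}

Let $U\subset\reals^d$ be a nonempty open set, $d\ge1$, and let $K$ be a finite-dimensional space of continuous functions on $U$. Call a function \emph{full} if it does not vanish identically on any nonempty open subset of $U$. For an affine hyperplane $V$ and an affine function $a$, a \emph{witness} for $(V,a)$ is a full $g\in K$ with
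\[
g=0\ \text{ on }V\cap U\qquad\text{and}\qquad ag\ge0\ \text{ on }U.
\]

\begin{lemma}\label{lem:count}
Let $\V$ be a nonempty open set of affine hyperplanes, each of which meets $U$.
\begin{enumerate}
\item[(i)] If $(V,1)$ has a witness for a dense set of $V\in\V$, then $\dim K\ge\binom{d+2}{2}$.
\item[(ii)] If a dense set of the pairs $(V,a)$, with $V\in\V$ and $a$ affine, have witnesses, then $\dim K\ge\binom{d+3}{3}$.
\end{enumerate}
\end{lemma}

Polynomials of degree at most two and at most three show that both bounds are exact.

\begin{proof}[Proof (sketch)]
We induct on $d$ by restricting to a generic hyperplane. In (i), the point evaluations on each $V$ generate a cone lying in the boundary of a fixed convex cone in $K^*$. These cones form a $d$-parameter family with little overlap. Theorem~\ref{thm:hurewicz} then shows that $\dim K$ exceeds their dimension by at least $d+1$. In (ii), the functions vanishing on one hyperplane satisfy the hypothesis of (i) on one side of it. The full proof is in Section~\ref{sec:proofcount}.
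\end{proof}

\subsection{Lower Bounds for Stochastic Optimization}\label{sec:stoch}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Part (a) follows from Lemma~\ref{lem:reduce}. For the other parts, that lemma lets us assume that $F$ consists of odd functions and contains the linear ones. We may also assume $\kappa\le1/4$.

Suppose that the claimed bound fails for every $C$. Then for $k=1,2,\dots$ there are $T_k\ge e^k$ and $D_k\ge k\log T_k$ such that
\begin{equation}\label{eq:contrary}
\Exc_{T_k}(F,D_k)<
\begin{cases}
T_k^{-1/2-\kappa}&\text{in cases (b) and (d)},\\
k^{-4}\big((\log T_k)/T_k\big)^{2/3}&\text{in case (c)}.
\end{cases}
\end{equation}
We write $T=T_k$ and $s=\log T$. All limits are as $k\to\infty$.

\paragraph{Step 1: Obtaining hedges.}
In cases (b) and (d), put $q=T^{-\kappa}$, $\eps=T^{-1/2}$ and $F_k=F$. In case (c), put
\[
\eps=\frac1k\Big(\frac sT\Big)^{1/3},\quad q=\frac{\eps}{ks},\quad\theta=\sqrt k\,q,\quad
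F_k=\{f\in F:f(\theta e_1)=\dots=f(\theta e_n)=0\},
\]
where $e_1,\dots,e_n$ is the standard basis. Here $\dim F_k=m-n$, because $F$ contains the linear functions.

Fix unit vectors $a,v$ and a nonempty finite set $Z\subset B$ on which $a\cdot z>0$ and $v\cdot z\ne0$. We claim that there are $r>0$ and, for all large $k$, functions $g_k\in F_k$ such that
\begin{equation}\label{eq:hedges}
g_k\ge\tfrac12\ \text{ on }Z,\qquad g_k\to0\ \text{ on }v^\perp\cap B_r.
\end{equation}
Choose $\delta$ to fit $Z$ and apply Lemma~\ref{lem:hedge}. The bracket in (B) tends to $\delta/4$. In case (c) this is because $\eps\sqrt{qT}=k^{-2}$, $\eps/(sq)=k$ and $k\le s$. The factor $sq\eps$ equals $sT^{-1/2-\kappa}$ in cases (b) and (d), and $k^{-3}(s/T)^{2/3}$ in case (c). So (B) contradicts \eqref{eq:contrary} for large $k$, and (A) provides $g_k\in F$.

In all cases $q\le T^{-\kappa}$. With $r=\kappa\delta/4$ we get $|g_k|\le8T^{-\kappa/2}$ on $v^\perp\cap B_r$. In case (c) we also have $s\theta^2/\eps=q$ and $s\theta\to0$, so $|g_k(\theta e_i)|=O(q)=o(\theta)$. Hence the linear function $x\mapsto\sum_ig_k(\theta e_i)\,(e_i\cdot x)/\theta$ tends to zero uniformly on $B$, and subtracting it moves $g_k$ into $F_k$. This proves \eqref{eq:hedges}.

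If $n=1$, then \eqref{eq:hedges} gives $\dim F_k\ge1=N$, which is already a contradiction. From now on $n\ge2$.

\paragraph{Step 2: Choosing a patch.}
For each $v$, the space $\{f\in F:f=0\text{ on }v^\perp\cap B_r\}$ grows as $r$ decreases. It is therefore constant for $0<r\le r(v)$, for some $r(v)\in(0,1]$. By duality, evaluation at a point of $v^\perp\cap B_{r(v)}$ is a finite linear combination of evaluations at points of $v^\perp\cap B_r$, however small $r$ is. So in \eqref{eq:hedges} we have $g_k\to0$ pointwise on $v^\perp\cap B_{r(v)}$, a set that does not depend on $a$ or $Z$.

By the Baire category theorem, there are $r_0>0$ and a nonempty open set $\V_0$ of unit vectors in which $\{v:r(v)\ge r_0\}$ is dense. The union of the sets $v^\perp\setminus\{0\}$ over $v\in\V_0$ is a nonempty open cone. It contains an open ball $U_0\subset B_{r_0}$ on which all members of $F$ are continuous. Let $x_0\ne0$ be the center of $U_0$, and let $H=x_0+x_0^\perp$, an affine space of dimension $d=n-1$.

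Among the nonempty relatively open subsets of $H\cap U_0$, choose $U$ to minimize $\dim F|_U$. By minimality, every nonzero member of $F|_U$ is full. The affine functions on $H$ are exactly the restrictions of linear functions on $\reals^n$. The hyperplanes $H\cap v^\perp$ with $v\in\V_0$ that meet $U$ form a nonempty open set $\V$.

\paragraph{Step 3: Passing to the limit.}
Fix a norm on $F|_U$. Along a subsequence, the subspaces $F_k|_U$ have constant dimension and converge to a subspace $K$ of $F|_U$.

Take $v\in\V_0$ with $r(v)\ge r_0$ and $v^\perp\cap U\neq\emptyset$, and take any unit vector $a$. For a nonempty finite set $S\subset U\setminus(a^\perp\cup v^\perp)$, apply \eqref{eq:hedges} with $Z=\{\sign(a\cdot x)\,x:x\in S\}$. Since $g_k$ is odd, $\sign(a\cdot x)g_k(x)\ge1/2$ on $S$. In particular the norms of $g_k|_U$ stay away from zero. A limit point of the normalized restrictions is a unit vector $g\in K$ that vanishes on $v^\perp\cap U$ and satisfies $(a\cdot x)g(x)\ge0$ on $S$.

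These are closed conditions on the compact unit sphere of $K$, so a single $g$ satisfies them for all $S$. It is a witness for $(H\cap v^\perp,a|_H)$. Lemma~\ref{lem:count}(ii) now gives $\dim F_k\ge\dim K\ge\binom{d+3}{3}=N$. Thus $m\ge N$ in case (b) and $m-n\ge N$ in case (c), contrary to assumption.

\paragraph{Step 4: Analytic dictionaries.}
In case (d), let $B^\circ$ be the open unit ball. A member of $F$ that vanishes on $v^\perp$ near the origin vanishes on $v^\perp\cap B^\circ$. So the limiting argument of Step~3 applies with $B^\circ$ in place of $U$, for all unit $v$ and $a$. It yields $g\in F$, not identically zero on $B^\circ$, such that $g=0$ on $v^\perp\cap B^\circ$ and $(a\cdot x)g(x)\ge0$ on $B^\circ$.

By continuity $g$ also vanishes on $a^\perp\cap B^\circ$. If $a\ne\pm v$, then $g$ lies in $F_0=\{f\in F:\nabla f(0)=0\}$, a space of dimension $m-n$. Choose such a $g$ for each pair in a countable dense set of pairs $(v,a)$ with $a\ne\pm v$. Each of these functions vanishes identically on at most countably many slices $\{x\in B^\circ:e_n\cdot x=c\}$. Hence all of them are full on some slice with $0<c<1$. Lemma~\ref{lem:count}(ii), applied to the restriction of $F_0$ to that slice, gives $m-n\ge N$, a contradiction.
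\end{proof}

\subsection{Lower Bounds for Online Optimization}

Combining Theorem~\ref{thm:lower} with \eqref{eq:otb} gives the regret bounds.

\begin{corollary}\label{cor:online}
Under the conditions of Theorem~\ref{thm:lower}, $\Reg_T(F,D)$ is at least $T/C$ in case (a), at least $T^{1/2-\kappa}$ in cases (b) and (d), and at least $C^{-1}T^{1/3}\log^{2/3}T$ in case (c).
\end{corollary}

\section{Upper Bounds with Cubic Features}\label{sec:upper}

One algorithm attains both thresholds. It takes a normalizing function $\rho$, which is either $\rho(x)=1$ or $\rho(x)=\norm x^2$.

\begin{theorem}\label{thm:upper}
Let $\Lambda=12nD\log(1+T)$. On every sequence of examples, Algorithm~\ref{alg:cubic} has the following guarantees.
\begin{enumerate}
\item[(a)] With $\rho=1$ and $\lambda=1$, it plays in $\Fcub$ and $\mathrm{Regret}_T\le19\,nD^2\log(1+T)$.
\item[(b)] With $\rho(x)=\norm x^2$ and $\lambda=T^{1/3}$, it plays in $\Fhom$ and
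\[
\mathrm{Regret}_T\le\tfrac12\Lambda+\big(\tfrac12D^2+D\sqrt\Lambda\big)\,T^{1/3}.
\]
This is $O(nD^2T^{1/3})$ when $T\le e^D$.
\end{enumerate}
\end{theorem}

Together with \eqref{eq:otb}, gradient descent, and the lower bounds taken at $D=C\log T$, this determines all the exponents.

\begin{corollary}
Formula \eqref{eq:main} holds for all $n$ and $m$. It remains true if the regret is replaced by $T\cdot\Exc_T(F,D)$. In particular, the average of the predictors in Theorem~\ref{thm:upper}(a) is a polynomial of degree at most three with expected excess loss $O(nD^2\log(1+T)/T)$.
\end{corollary}

The algorithm replaces each loss by a quadratic lower bound. The following inequality is a special case of Lemma~5 of \citet{JGR20}. Appendix~\ref{app:quad} gives a short proof.

\begin{lemma}\label{lem:quad}
Let $\beta=1/(1+D)$. For all $z,z'\in[-D,D]$,
\[
\ell(z')\ge\ell(z)+\sigma(z)(z'-z)+\tfrac\beta2\,\ell''(z)(z'-z)^2.
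\]
\end{lemma}

All functions played by the algorithm are odd, so we absorb the label and write $x_t$ for $-y_tx_t$. The loss in round $t$ is then $\ell(f_t(x_t))$. We write $\norm u_A^2=u^\top Au$.

\begin{algorithm}[h]
\caption{Second-order updates with a cubic correction}
\label{alg:cubic}
\begin{algorithmic}
\STATE \textbf{Input}: radius $D$, parameter $\lambda\ge1$, normalizer $\rho$
\STATE set $w_1=0$, $A_1=\lambda I$ and $\beta=1/(1+D)$
\FOR{$t=1,\dots,T$}
\STATE play $f_t(x)=(w_t\cdot x)\big(1-x^\top A_t^{-1}x/\rho(x)\big)$, with $f_t(0)=0$
\STATE receive $x_t$ and put $z_t=f_t(x_t)$
\STATE let $\tilde\ell_t(w)=\ell(z_t)+\sigma(z_t)(w\cdot x_t-z_t)+\frac\beta2\ell''(z_t)(w\cdot x_t-z_t)^2$
\STATE set $w_{t+1}=\argmin_{w\in\W}\big\{\tilde\ell_t(w)+\frac12\norm{w-w_t}_{A_t}^2\big\}$
\STATE set $A_{t+1}=A_t+\beta\,\ell''(z_t)\,x_tx_t^\top$
\ENDFOR
\end{algorithmic}
\end{algorithm}

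Although $f_t$ has order $n^3$ coefficients, the algorithm stores only $w_t$ and $A_t$. For $n=1$ and $\rho(x)=x^2$ it plays the linear predictor $(1-1/A_t)w_t\in\W$, and so recovers the $T^{1/3}$ rate of \citet{HKL14}.

\begin{proof}[Proof of Theorem~\ref{thm:upper} (sketch)]
The usual analysis charges about $x_t^\top A_t^{-1}x_t$ for round $t$. If $x_t$ is badly misclassified, the loss adds almost no curvature to $A_t$, but the correction lowers the loss by at least the amount charged. In all other rounds the slope of the loss is comparable to its curvature, and a determinant argument controls both the charge and the cost of the correction. Dividing by $\norm x^2$ makes the correction too strong on short instances, which causes the $T^{1/3}$ term. The full proof is in Section~\ref{sec:proofupper}.
\end{proof}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:hedge}}\label{sec:proofhedge}

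Assume that (A) fails. Put
\[
w=\frac{2s}{\delta}\,a,\qquad\omega(x)=4e^{|w\cdot x|}\Big(q+\frac{s\,(v\cdot x)^2}{\delta\eps}\Big).
\]
The bound in (A) reads $|g|\le2\omega$. Both $w+sv$ and $w-sv$ lie in $\W$.

\paragraph{Step 1: Finding the balancing instances.}
Let $\psi(x)\in F^*$ denote evaluation at $x$, and let $\mathcal C=\conv\{\psi(x)/\omega(x):x\in B\}$. This set is symmetric, since $\psi$ is odd and $\omega$ is even. So $0$ is in its relative interior, and $\frac12\overline{\mathcal C}\subset\mathcal C$.

If the compact set $\conv\psi(Z)$ missed $\frac12\overline{\mathcal C}$, strict separation would give $g\in F$ with $\min_Zg>\sup_B|g|/(2\omega)$. A multiple of $g$ would then satisfy (A). Hence $\conv\psi(Z)$ meets $\mathcal C=-\mathcal C$. That is, there are a finite set $Y\subset B$ and probability vectors $\mu$ on $Z$ and $\nu$ on $Y$ such that
\[
\sum_{z\in Z}\mu_zf(z)+\sum_{x\in Y}\nu_x\frac{f(x)}{\omega(x)}=0\qquad\text{for all }f\in F.
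\]
We regard the points of $Z$, the points of $Y$ and the origin as distinct atoms, even if some of their locations coincide. Define
\[
p_z=\frac{q\mu_z}{\sigma(w\cdot z)}\quad(z\in Z),\qquad p_x=\frac{q\nu_x}{\omega(x)\,\sigma(w\cdot x)}\quad(x\in Y).
\]
Then
\begin{equation}\label{eq:balance}
\sum_{x\in Z\cup Y}p_x\,\sigma(w\cdot x)f(x)=0\qquad\text{for all }f\in F.
\end{equation}
Both $1/\sigma(u)$ and $e^u/\sigma(u)$ are at most $2e^{|u|}$, and $\sigma(w\cdot z)\ge1/2$ on $Z$. Therefore
\begin{equation}\label{eq:masses}
q\le\sum_Zp_z\le2q,\quad\ \sum_Yp_x\le\frac12,\quad\ \sum_Yp_xe^{w\cdot x}\le\frac12,\quad\ \sum_Yp_x(v\cdot x)^2\le\frac{\delta q\eps}{2s}.
\end{equation}

\paragraph{Step 2: Two close distributions.}
For $\chi=\pm1$, let $P_\chi$ give mass $(1+\chi\eps\sign(v\cdot z))p_z$ to $z\in Z$, mass $p_x$ to $x\in Y$, and the rest to the origin. All labels are $-1$, so the loss of $f$ at $x$ is $\ell(f(x))$. The mass of the origin is at least $\frac12-3q\ge\frac14$, and its two values differ by at most $4\eps q$. Bounding the KL divergence by the chi-square divergence,
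\[
\KL(P_+\|P_-)\le\sum_Z\frac{(2\eps p_z)^2}{p_z/2}+4(4\eps q)^2\le32\,q\eps^2.
\]
Merging coincident atoms can only lower the divergence. Fix any algorithm, and let $\tau$ be the total variation distance between the laws of its output $\hat f$ under $P_+$ and $P_-$. Pinsker's inequality gives $\tau\le4\eps\sqrt{qT}$.

Put $\gamma_f(x)=\ell(f(x))-\ell(w\cdot x)$. Odd functions vanish at the origin, so
\[
\Delta_\chi(f):=L_{P_\chi}(f)-L_{P_\chi}(w)=\sum_Z\big(1+\chi\eps\sign(v\cdot z)\big)p_z\gamma_f(z)+\sum_Yp_x\gamma_f(x).
\]

\paragraph{Step 3: The gain of the linear predictors.}
Let $\ell_\pm(x)=\ell((w\pm sv)\cdot x)$. Then
\[
\Delta_+(w-sv)+\Delta_-(w+sv)=\sum_{Z\cup Y}p_x\big[\ell_+(x)+\ell_-(x)-2\ell(w\cdot x)\big]-\eps\sum_Zp_z\big|\ell_+(z)-\ell_-(z)\big|.
\]
On $Y$ the bracket is at most $s^2(v\cdot x)^2/4$. On $Z$ we have $(w\pm sv)\cdot z\ge s$. Since $u\le\ell(u)\le u+e^{-u}$, the bracket is at most $2/T$ there. Since $\ell'\ge1/2$ on the positive axis, $|\ell_+(z)-\ell_-(z)|\ge s\delta$. By \eqref{eq:masses},
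\begin{equation}\label{eq:comparator}
\Delta_+(w-sv)+\Delta_-(w+sv)\le\frac{\delta sq\eps}{8}+\frac{4q}{T}-\delta sq\eps\le\frac{4q}{T}-\frac{\delta sq\eps}{2}.
\end{equation}

\paragraph{Step 4: The gain of the learner.}
Let $f\in F$ and $h=f-w\in F$. Convexity gives $\gamma_f(x)\ge\sigma(w\cdot x)h(x)$, so \eqref{eq:balance} implies
\begin{equation}\label{eq:sum}
\Delta_+(f)+\Delta_-(f)\ge0.
\end{equation}
We also bound each term separately. The factor $1+\chi\eps\sign(v\cdot z)$ is $1-\eps$ plus either $0$ or $2\eps$. For the part $1-\eps$ we use convexity and \eqref{eq:balance}. For the remainder we use $\gamma_f(z)\ge-\ell(w\cdot z)\ge-3s/\delta$. This gives
\[
\Delta_\chi(f)\ge\sum_Yp_x\big[\gamma_f(x)-(1-\eps)\sigma(w\cdot x)h(x)\big]-\frac{12sq\eps}{\delta}.
\]
For $\pi,\pi'\in(0,1)$ and real $u$, Jensen's inequality and the chi-square bound for Bernoulli distributions give
\[
\log(1-\pi+\pi e^u)-\pi'u\ \ge\ -\KL(\pi'\|\pi)\ \ge\ -\frac{(\pi-\pi')^2}{\pi(1-\pi)}.
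\]
Take $\pi=\sigma(w\cdot x)$, $\pi'=(1-\eps)\pi$ and $u=h(x)$. The logarithm is then $\gamma_f(x)$, so the bracket above is at least $-\eps^2e^{w\cdot x}$. By \eqref{eq:masses},
\begin{equation}\label{eq:single}
\Delta_\chi(f)\ge-M\quad\text{for all }f\in F,\qquad\text{where }M=\frac{\eps^2}{2}+\frac{12sq\eps}{\delta}.
\end{equation}

Split each of the two laws of $\hat f$ into their common part and a remainder of mass $\tau$. Using \eqref{eq:sum} on the common part and \eqref{eq:single} on the remainders, we get $\E_+[\Delta_+(\hat f)]+\E_-[\Delta_-(\hat f)]\ge-2M\tau$. In view of \eqref{eq:comparator}, the average of the two expected excess losses is at least
\[
\frac{\delta sq\eps}{4}-\frac{2q}{T}-4M\eps\sqrt{qT}.
\]
This is the right-hand side of (B). \qed

\subsection{Proof of Lemma~\ref{lem:count}}\label{sec:proofcount}

We use induction on $d$, proving (i) before (ii) in each dimension. The first two steps are common to both parts. Let $\mathcal S=\{1\}$ in part (i), and let $\mathcal S$ be the space of affine functions in part (ii).

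\paragraph{Step 1: Localization.}
The set $U\cap\bigcup_{V\in\V}V$ is open and nonempty. We may replace $U$ by any nonempty open subset of it, restrict $K$, and keep only the hyperplanes that meet the new set. This preserves the hypothesis and does not increase $\dim K$. Choose a subset that minimizes $\dim K$. Then every nonzero member of $K$ is full, and this survives further shrinking.

Now \emph{every} pair in $\V\times\mathcal S$ has a witness. Indeed, approximate the pair by pairs with witnesses, normalize these witnesses, and take a limit point. Convergence in $K$ is locally uniform, so the limit satisfies the vanishing and sign conditions. It is nonzero, hence full.

After shrinking again and changing affine coordinates, we have $U=Q\times(-1,1)$ with $Q=(-1,1)^{d-1}$, and $\{x_d=0\}\in\V$. For $d=1$ the set $Q$ is a point. For an affine function $b$ on $\reals^{d-1}$, let $V_b$ be its graph. Such functions form a space of dimension $d$. Let $\B$ be an open neighborhood of $0$ in that space on which $V_b\in\V$ and $\sup_Q|b|<1$.

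Let $\psi(x)\in K^*$ denote evaluation at $x$. Let $j$ be the maximum of $\dim K|_{V_b\cap U}$ over $b\in\B$, attained at $b_0$. Choose $y_1,\dots,y_j\in Q$ such that the functionals
\[
\psi_i(b)=\psi\big(y_i,b(y_i)\big),\qquad i=1,\dots,j,
\]
are linearly independent at $b=b_0$. They remain independent on an open neighborhood of $b_0$ in $\B$, and we replace $\B$ by that neighborhood. By the maximality of $j$,
\begin{equation}\label{eq:basis}
\psi_1(b),\dots,\psi_j(b)\ \text{ form a basis of }\ \operatorname{span}\psi(V_b\cap U)\qquad\text{for all }b\in\B.
\end{equation}

\paragraph{Step 2: Restriction to a generic hyperplane.}
We show that $j\ge\binom{d+1}{2}$ in part (i) and $j\ge\binom{d+2}{3}$ in part (ii). For $d=1$ both claims say $j\ge1$, which holds because $K$ contains a full function.

Let $d\ge2$. Fix a countable dense set of pairs $(b,a)\in\B\times\mathcal S$, and a witness for each $(V_b,a)$. Let $c$ range over a small open interval on which $b_0+c\in\B$. For one of these witnesses $g$ and an open box $Q'\subset Q$ with rational corners, the set
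\[
\{c:\ g(y,b_0(y)+c)=0\text{ for all }y\in Q'\}
\]
is closed. It has empty interior because $g$ is full. By the Baire category theorem, some $c$ avoids all these sets. Put $b_1=b_0+c$ and identify $V_{b_1}\cap U$ with $Q$. All the chosen witnesses then restrict to full functions on $Q$.

If $b-b_1$ is not constant, the witness for $(V_b,a)$ restricts to a witness for the hyperplane $\{b=b_1\}$ of $\reals^{d-1}$ and the restriction of $a$. As $b-b_1$ ranges over a neighborhood of zero, $\{b=b_1\}$ ranges over all hyperplanes of $\reals^{d-1}$. So the restricted pairs are dense. The induction hypothesis applies to $K|_{V_{b_1}\cap U}$, whose dimension is $j$ by \eqref{eq:basis}. This proves the claim.

\paragraph{Step 3: Proof of (i).}
Let $\B'\subset\B$ be a closed $d$-dimensional box, and define
\[
G:\B'\times[1,2]^j\to K^*,\qquad G(b,t)=\sum_{i=1}^jt_i\,\psi_i(b).
\]
Every $G(b,t)$ lies in the cone of functionals that are nonnegative on all nonnegative members of $K$. It is not an interior point of that cone, because it vanishes on the witness for $(V_b,1)$. So the image of $G$ has empty interior.

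Suppose that $G$ is constant on a connected set $\Sigma$. Take $(b,t)\in\Sigma$, and let $g$ be a witness for $(V_b,1)$. For every $(b',t')\in\Sigma$,
\[
\sum_it_i'\,g\big(y_i,b'(y_i)\big)=G(b,t)(g)=0.
\]
All terms are nonnegative, so all vanish, and \eqref{eq:basis} shows that $g=0$ on $V_{b'}\cap U$.

For each $y\in Q$, the set $\{b'(y):(b',t')\in\Sigma\}$ is an interval, because $\Sigma$ is connected. Hence, for any $(b',t')\in\Sigma$, the function $g$ vanishes on the whole region of $U$ between the graphs of $b$ and $b'$. If $b'\ne b$, this region has nonempty interior, which is impossible because $g$ is full. So $b'=b$, and then $t'=t$ by \eqref{eq:basis}. Thus $\Sigma$ is a point, and Theorem~\ref{thm:hurewicz} gives
\[
\dim K\ge d+j+1\ge d+1+\binom{d+1}{2}=\binom{d+2}{2}.
\]

\paragraph{Step 4: Proof of (ii).}
Let $a(y,x_d)=x_d-b_0(y)$ and $U^+=U\cap\{a>0\}$. Let $K_0$ consist of the members of $K$ that vanish on $V_{b_0}\cap U$, so that $\dim K=j+\dim K_0$.

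A witness for $(V,a)$ is nonnegative above $V_{b_0}$ and nonpositive below it. By continuity it lies in $K_0$, and its restriction to $U^+$ is a witness for $(V,1)$. The members of $\V$ that meet $U^+$ form an open set, which contains $V_{b_0+c}$ for small $c>0$. Part (i) therefore applies to $K_0|_{U^+}$, and
\[
\dim K\ge\binom{d+2}{3}+\binom{d+2}{2}=\binom{d+3}{3}.
\]
This completes the induction. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}\label{sec:proofupper}

For $\rho=1$, the function $f_t$ is a linear form plus a cubic form. For $\rho(x)=\norm x^2$, it equals $(w_t\cdot x)\,x^\top(I-A_t^{-1})x/\norm x^2$. So it lies in the stated dictionary in both cases.

Rounds with $x_t=0$ change neither the regret nor the state, and we ignore them. Write
\[
u_t=x_t^\top A_t^{-1}x_t,\qquad\rho_t=\rho(x_t),\qquad\sigma_t=\sigma(z_t),\qquad h_t=\ell''(z_t).
\]
We have $u_t\le\norm{x_t}^2/\lambda\le\rho_t\le1$. Hence $z_t$ lies between $0$ and $w_t\cdot x_t$, and Lemma~\ref{lem:quad} gives $\tilde\ell_t(w)\le\ell(w\cdot x_t)$ on $\W$.

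\paragraph{Step 1: One round.}
The function $J_t(w)=\tilde\ell_t(w)+\frac12\norm{w-w_t}^2_{A_t}$ is quadratic with Hessian $A_{t+1}$, and $w_{t+1}$ minimizes it on $\W$. So for all $w\in\W$,
\[
J_t(w)\ge J_t(w_{t+1})+\tfrac12\norm{w-w_{t+1}}^2_{A_{t+1}}.
\]
Dropping the quadratic term of $\tilde\ell_t$ and minimizing over $\reals^n$ gives
\[
J_t(w_{t+1})\ge\ell(z_t)+\sigma_t(w_t\cdot x_t-z_t)-\tfrac12\sigma_t^2u_t.
\]
Here $w_t\cdot x_t-z_t=(w_t\cdot x_t)u_t/\rho_t$. Combining these facts,
\[
\ell(z_t)-\ell(w\cdot x_t)\le\tfrac12\norm{w-w_t}^2_{A_t}-\tfrac12\norm{w-w_{t+1}}^2_{A_{t+1}}+\sigma_tu_t\Big(\frac{\sigma_t}{2}-\frac{w_t\cdot x_t}{\rho_t}\Big).
\]
The last term is nonpositive when $w_t\cdot x_t\ge1/2$. Let $\mathcal I$ be the set of the other rounds. Summing over $t$,
\begin{equation}\label{eq:regret}
\mathrm{Regret}_T\le\frac{\lambda D^2}{2}+\sum_{t\in\mathcal I}\sigma_tu_t\Big(\frac12+\frac{D\norm{x_t}}{\rho_t}\Big).
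\end{equation}

\paragraph{Step 2: Summing the remaining rounds.}
For $t\in\mathcal I$ we have $z_t\le1/2$, so $\sigma_t=(1+e^{z_t})h_t\le3h_t$. We now use the determinant argument of \citet{HAK07}. Since $\det A_{t+1}=(1+\beta h_tu_t)\det A_t$ and $\beta h_tu_t\le1$,
\[
\sum_t\beta h_tu_t\le2\log\frac{\det A_{T+1}}{\det A_1}\le2n\log(1+T).
\]
As $1/\beta\le2D$, it follows that $\sum_{t\in\mathcal I}\sigma_tu_t\le\Lambda$.

\paragraph{Step 3: The two dictionaries.}
For $\rho=1$ and $\lambda=1$, the right-hand side of \eqref{eq:regret} is at most
\[
\tfrac12D^2+\tfrac32D\Lambda\le19nD^2\log(1+T).
\]
For $\rho(x)=\norm x^2$ we have $u_t/\norm{x_t}\le\sqrt{u_t/\lambda}$. By Cauchy--Schwarz and $\sigma_t\le1$,
\[
\sum_{t\in\mathcal I}\frac{\sigma_tu_t}{\norm{x_t}}\le\sum_{t\in\mathcal I}\sqrt{\frac{\sigma_tu_t}{\lambda}}\le\sqrt{\frac{T\Lambda}{\lambda}}.
\]
So the regret is at most $\frac12\lambda D^2+\frac12\Lambda+D\sqrt{T\Lambda/\lambda}$, and $\lambda=T^{1/3}$ gives the bound in (b). If $T\le e^D$, then $\Lambda\le24nD^2$, which gives the last claim. \qed

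\section{Summary and Open Questions}\label{sec:summary}

Finitely many fixed features suffice to make logistic regression fast. Exactly $\binom{n+2}{3}$ are needed to bring the regret exponent below $1/2$, and exactly $n$ more to bring it below $1/3$. At that point the regret is logarithmic. The two rates of \citet{HKL14} are the case $m=n$ of this classification.

Our lower bounds concern a dictionary that stays fixed as $T$ and $D$ grow. They use compactness and category arguments, and give no explicit value for the constant $C$. We do not know whether dictionaries tuned to $T$ and $D$, or features with no continuity at all, can be smaller.

Two quantitative questions also remain. Can a fixed dictionary match the $O(n\log(DT))$ regret of unrestricted learners, or is a polynomial dependence on $D$ necessary? And what are the thresholds for logistic regression with more than two classes?

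\appendix

\section{Proof of Lemma~\ref{lem:quad}}\label{app:quad}

We use the self-concordance argument of \citet{Bach10}. Since $|\ell'''|\le\ell''$, we have $\ell''(z+t)\ge\ell''(z)e^{-|t|}$ for all $t$. Let $u=|z'-z|\le2D$. Integrating twice,
\[
\ell(z')-\ell(z)-\sigma(z)(z'-z)\ \ge\ \ell''(z)\,(e^{-u}-1+u)\ \ge\ \ell''(z)\,\frac{u^2}{2+u}\ \ge\ \frac\beta2\,\ell''(z)\,u^2.
\]
The middle inequality is equivalent to $\tanh(u/2)\le u/2$. \qed

\end{document}
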